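# HOW MUCH OF ŠIDÁK'S CORRECTION IS NEEDED TO RECOVER A GAUSSIAN CONCENTRATION GRAPH?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SIN method of Drton and Perlman selects a concentration graph by thresholding sample partial correlations, with a correction for $p(p-1)/2$ simultaneous tests. We ask whether exact recovery of the graph requires a correction of this size. Suppose that there are $n+1$ observations, that $p\to\infty$, that $\nu=n-p-1$ grows faster than $\log p$, and that all nonzero partial correlations are at least $\Lambda$ in absolute value. With no sparsity or eigenvalue condition, the sharp minimax threshold for exact recovery is $\Lambda\sim2(\sqrt{\log p}+\sqrt{\log\min(p,\nu)})/\sqrt\nu$. The threshold for SIN, at the best significance level, is $4\sqrt{\log p/\nu}$. The optimum is attained by one pass of backward elimination based on Rao–Blackwellized estimates. For every covariance matrix, the number of absent edges that contribute appreciably to its first error is in effect at most of order $\nu^2\log^3p$. We also find the sharp threshold for covariance graphs when $n/\log p\to\infty$. There the effective number of tests is $p\min(p,n)$, up to a factor $p^{o(1)}$.

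*Key words and phrases.* Concentration graphs, covariance graphs, exact recovery, multiple testing, backward elimination, Wishart distribution.

## 1. INTRODUCTION

Let $Y^{(1)},\dots,Y^{(n+1)}$ be independent observations from $\mathcal N_p(\mu,\Sigma)$, with $\Sigma$ nonsingular, and put $K\equiv\Sigma^{-1}$. The *concentration graph* $G$ has vertex set $V\equiv\{1,\dots,p\}$, and it joins $i$ and $j$ exactly when the partial correlation

$$\rho^{ij}\equiv-K_{ij}/\sqrt{K_{ii}K_{jj}}\tag{1.1}$$

is nonzero. Write $E_0$ for the set of absent edges. Uniform recovery of $G$ requires a lower bound on the strength of the edges, and we assume nothing else. Thus $\Sigma$ ranges over

$$\mathcal M(\Lambda)\equiv\{\Sigma:\ \rho^{ij}=0\ \text{ or }\ |\rho^{ij}|\ge\Lambda\ \text{ for all }i<j\}.\tag{1.2}$$

Drton and Perlman [5] select the graph $\hat G_\alpha$ whose edges are the pairs with sample partial correlation $r^{ij}$ significant at Šidák's simultaneous level $\alpha$. As $\alpha$ varies, this SIN graph runs through all graphs obtained by thresholding $|r^{ij}|$. From a normal approximation they derive the sufficient sample size

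$$n\approx p+\frac1{\Lambda^2}\left[\sqrt{2\log\frac{p(p-1)}{\alpha}}+\sqrt{2\log\frac{p(p-1)}{2\beta}}\right]^2\tag{1.3}$$

for recovery with error probability $\alpha+\beta$ [5, (2.22)]. (Their $\Lambda$ is on Fisher's $z$-scale, which is immaterial as $\Lambda\to0$.) The first square root guards against about $p^2$ possible incorrect inclusions, and the second against as many incorrect exclusions.

There are reasons to expect that (1.3) cannot be improved. Wasserman, Kolar, and Rinaldo [16] show that without structural assumptions a single partial correlation can be determined only to accuracy of order $(n-p)^{-1/2}$. Kalyagin et al. [7] show that thresholding is optimal among unbiased selection rules under additive loss. For independent normal means, the sharp recovery threshold is a sum of two square roots of this kind (Butucea et al. [3]). The known minimax results for graphs concern bounded degree and do not give sharp constants (Wang, Wainwright, and Ramchandran [15]; Misra, Vuffray, and Lokhov [9]). The refinements of SIN in [6] improve the choice of cutoff.

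We show that the second square root in (1.3) is needed, but that in the first $p$ can be replaced by $\min(p,n-p)$. Put $\nu\equiv n-p-1$, write $\wedge$ for the minimum, and let

$$\Lambda^*\equiv\frac{2\sqrt{\log p}+2\sqrt{\log(p\wedge\nu)}}{\sqrt\nu},\qquad \Lambda^{\rm SIN}\equiv\frac{4\sqrt{\log p}}{\sqrt\nu}.\tag{1.4}$$

**Theorem 1.** *Let $p\to\infty$ and $\nu/\log p\to\infty$, and fix $\eta\in(0,1/2)$.*

*(i) If $\Lambda\ge(1+\eta)\Lambda^*$, the procedure of Section 2 with threshold (2.8) selects $G$ with probability tending to one, uniformly over $\mathcal M(\Lambda)$.*

*(ii) If $\Lambda\le(1-\eta)\Lambda^*$, then $\inf_{\Sigma\in\mathcal M(\Lambda)}\Pr[\hat G=G]\to0$ for every procedure $\hat G$.*

*(iii) If $\Lambda\ge(1+\eta)\Lambda^{\rm SIN}$, there are levels $\alpha=\alpha(p,n)$ for which $\Pr[\hat G_\alpha=G]\to1$ uniformly over $\mathcal M(\Lambda)$. If $\Lambda\le(1-\eta)\Lambda^{\rm SIN}$, then $\inf_{\Sigma\in\mathcal M(\Lambda)}\Pr[\hat G_\alpha=G\text{ for some }\alpha]\to0$.*

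For $\nu=p^\gamma$ with $\gamma<1$, the constant 4 of SIN is therefore reduced to $2+2\sqrt\gamma$. No data-dependent choice of $\alpha$ closes this gap.

Theorem 1 also gives the sharp form of (1.3). Fix an error probability in $(0,1)$, and let $p\to\infty$ and $\Lambda\to0$. The least sample size that achieves this error probability over $\mathcal M(\Lambda)$ is

$$n=p+\frac{4+o(1)}{\Lambda^2}\left[\sqrt{\log(p\wedge\Lambda^{-2})}+\sqrt{\log p}\right]^2.\tag{1.5}$$

Indeed, when $\nu$ is of order $\Lambda^{-2}\log p$, the logarithms of $\nu$ and $\Lambda^{-2}$ differ by $o(\log p)$, and the minimax error is nonincreasing in $n$.

Section 2 describes the procedure and its error rates. These rest on a bound for the effective number of tests, which is proved in Section 3. Section 4 gives two examples, the second of which shows the failure of SIN. Section 5 proves the lower bound (ii). Covariance graphs, for which the answer is different, are treated in Section 6, and Section 7 contains final remarks.

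## 2. METHODOLOGY

Let $W$ be the sample covariance matrix, $A\equiv nW$, and $M\equiv A^{-1}$. The matrix $A$ has the Wishart distribution $\mathcal W_p(n,\Sigma)$, with density

$$f(A)\propto(\det A)^{\nu/2}\exp(-\tfrac12\operatorname{tr}KA)\tag{2.1}$$

on the positive definite cone and $f=0$ elsewhere. We use two standard facts [11, §3.2].

**(W1)** For fixed $x\ne0$, $x^tKx/x^tMx\sim\chi^2_{n-p+1}$. In particular $\mathrm E[\nu M]=K$.

**(W2)** Partition $V$ into sets $R$ and $B$. Then $A_{RR}\sim\mathcal W(n,\Sigma_{RR})$. Given $A_{RR}$, the matrix $A_{BR}A_{RR}^{-1}$ is normal with mean $\Sigma_{BR}\Sigma_{RR}^{-1}$ and covariance $K_{BB}^{-1}\otimes A_{RR}^{-1}$. The Schur complement $A_{BB\cdot R}\sim\mathcal W(n-|R|,K_{BB}^{-1})$ is independent of $(A_{RR},A_{BR})$.

The letters $C,c$ denote positive absolute constants whose values may change.

For a set $D$ of pairs, let $A_D$ be the corresponding entries of $A$ and let $A_{-D}$ be all other entries, including the diagonal. For $e\notin D$ define

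$$\hat K_e^D\equiv\frac{\int\nu(A^{-1})_e(\det A)^{\nu/2}\,dA_D}{\int(\det A)^{\nu/2}\,dA_D},\tag{2.2}$$

where both integrals run over the positive definite completions of $A_{-D}$. If $D\subseteq E_0$, the exponential factor in (2.1) does not involve $A_D$, so $\hat K_e^D=\mathrm E[\nu M_e\mid A_{-D}]$. For decomposable graphs this Rao–Blackwell estimator has a closed form, given by Wiesel, Eldar, and Hero [17].

**The procedure.** Fix a threshold $\tau$ and any ordering of the pairs that does not depend on the data. Start with $D=\emptyset$ and visit each pair $e=ij$ once. Delete the edge $e$, and add it to $D$, if

$$|\hat K_e^D|\le\tau\,\nu\sqrt{M_{ii}M_{jj}}.\tag{2.3}$$

The edges that remain form the selected graph. If $D$ were kept empty, (2.3) would read $|r^{ij}|\le\tau$, which is SIN.

The rule is invariant under rescaling of the variables, so in Sections 2 and 3 we take $K_{ii}=1$ for all $i$. Let $\partial_e$ denote differentiation in the entry $A_e=A_{ij}=A_{ji}$, and put

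$$\xi_e\equiv\partial_e\log f=\nu M_{ij}-K_{ij},\qquad h_e\equiv-\partial_e\xi_e=\nu(M_{ii}M_{jj}+M_{ij}^2),\qquad s\equiv\nu^{-1/2}.$$

Let $D_e$ be the set of members of $E_0$ that precede $e$. Until the procedure first errs, the set $D$ used at $e$ is the nonrandom set $D_e$. It therefore suffices to study

$$g_e\equiv\hat K_e^{D_e}-K_e=\mathrm E[\xi_e\mid A_{-D_e}].\tag{2.4}$$

The next lemma gives a normal tail bound with an extra factor, namely the probability of exceeding one standard error.

**Lemma 2.** *Let $\nu\ge10$, $0<\epsilon<1$, $e\notin D$, and $g=\mathrm E[\xi_e\mid A_{-D}]$. For $t\ge2s$,*

$$\Pr[|g|>t]\le12\exp\Big\{-\frac{\nu t^2}{2(1+\epsilon+K_e^2)}\Big\}\Pr[|g|>s]+Ce^{-c\epsilon^2\nu}.$$

*Proof.* We integrate by parts, as in Stein's method. The function $f$ is twice continuously differentiable on the space of symmetric matrices, and $A_D$ is bounded when the diagonal is bounded. Hence the marginal density $\bar f$ of $A_{-D}$ can be differentiated twice under the integral sign. Where $\bar f>0$,

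$$g=\partial_e\bar f/\bar f,\qquad \partial_eg=\operatorname{Var}[\xi_e\mid A_{-D}]-\mathrm E[h_e\mid A_{-D}]\ge-\mathrm E[h_e\mid A_{-D}].$$

Let $\phi$ be bounded, nondecreasing, Lipschitz, and piecewise smooth, with left derivative $\phi'$. On each line in direction $e$, the set $\{\bar f>0\}$ is a bounded interval, and $\bar f\phi(g)$ tends to zero at its ends. Integrating $\partial_e(\bar f\phi(g))$ along these lines gives

$$\mathrm E[g\phi(g)]\le\mathrm E[h_e\phi'(g)].\tag{2.5}$$

Put $v=(1+\epsilon+K_e^2)/\nu$. Let $\phi(x)=1$ for $x\ge t$, and let $\phi(x)=\psi(x)e^{(x^2-t^2)/(2v)}$ for $x\le t$. Here $\psi$ is 0 up to $s$, is 1 from $2s$ on, and is linear in between. Then $\phi'\le1/s+t/v$, and

$$x\phi(x)-v\phi'(x)\ge t\,1\{x>t\}-(v/s)\,e^{(4s^2-t^2)/(2v)}\,1\{x>s\}.$$

Since $1\le\nu v\le3$ and $t\ge2s$, inequality (2.5) yields

$$\Pr[g>t]\le\tfrac32e^2\,e^{-t^2/(2v)}\Pr[g>s]+\tfrac32\,\mathrm E(\nu h_e-\nu v)_+.$$

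Apply (W1) to the $i$th and $j$th coordinate vectors and to their sum and difference. This shows that $\nu M_{ii}$, $\nu M_{jj}$, and $\nu M_{ij}$ lie within $\epsilon/10$ of their means, except with probability $Ce^{-c\epsilon^2\nu}$. When they do, $h_e\le v$. Also $\mathrm E(\nu h_e)^2\le C$, so the Cauchy–Schwarz inequality bounds the last term as required. The lower tail is treated in the same way, using $-\phi(-x)$. ∎

For SIN, the extra factors sum to a quantity of order $|E_0|$. For the present procedure their sum can be far smaller.

**Proposition 3.** *Let $p\ge2$ and $\nu\ge10$. For every positive definite $K$ with unit diagonal and every ordering of the pairs,*

$$\sum_{e\in E_0}\Pr[|g_e|>s]\le C\nu^2\log^3p.$$

The proof is given in Section 3. We first derive the error rates.

Fix $\epsilon\in(0,1/2)$. Suppose that $\tau\ge4s$ and that $\nu\ge C\epsilon^{-2}\log p$ with $C$ large. By (W1), $|\nu M_{ii}-1|<\epsilon$ for all $i$, except with probability $C/p$. On this event, if the first error is to retain some $e\in E_0$, then $|g_e|>(1-\epsilon)\tau$. Lemma 2 and Proposition 3 show that, *for every $\Sigma$*,

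$$\Pr[\text{the first error is an inclusion}]\le C\,(p^2\wedge\nu^2\log^3p)\,e^{-(1-3\epsilon)\nu\tau^2/2}+C/p.\tag{2.6}$$

Next suppose that $\Sigma\in\mathcal M(\Lambda)$ and $\Lambda\ge(1+\epsilon)\tau+2s$. On the same event, if the first error is to delete an edge $e$, then $|g_e|>|K_e|-(1+\epsilon)\tau$. The corresponding bound in Lemma 2 is largest at $|K_e|=\Lambda$. Hence

$$\Pr[\text{the first error is an exclusion}]\le Cp^2\exp\Big\{-\frac{\nu(\Lambda-(1+\epsilon)\tau)^2}{2(1+\epsilon+\Lambda^2)}\Big\}+C/p.\tag{2.7}$$

The classes $\mathcal M(\Lambda)$ are nested, so in each part of Theorem 1 we may take equality in the hypothesis on $\Lambda$. Then $\Lambda\to0$. For part (i), choose

$$\sqrt\nu\,\tau=2\sqrt{\log(p\wedge\nu)}+\eta\sqrt{\log p}.\tag{2.8}$$

This gives

$$\nu\tau^2/2\ge2\log(p\wedge\nu)+\tfrac12\eta^2\log p,\qquad\sqrt\nu(\Lambda-\tau)\ge(2+\eta)\sqrt{\log p}.$$

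If $\epsilon$ is small in terms of $\eta$, both (2.6) and (2.7) tend to zero. This proves (i).

The same calculation with $D=\emptyset$ throughout, with the factor $p^2$ in (2.6), and with $\sqrt\nu\,\tau=(2+\eta)\sqrt{\log p}$ proves the first assertion of (iii).

## 3. THE EFFECTIVE NUMBER OF TESTS

The idea behind Proposition 3 is as follows. If a block of $K$ with about $\nu\log p$ rows and columns were known, every other entry could be estimated with error below $s/4$. An absent edge that is still poorly estimated must therefore depend on the corresponding block of $A$. That block has only about $\nu^2\log^2p$ entries, so it cannot carry information about many more edges than this. The use of the chain rule for information to bound such a count is borrowed from the pinning lemmas of Montanari [10] and of Raghavendra and Tan [13].

Let $L=\lceil C_1\nu\log p\rceil$, where $C_1$ is a large absolute constant. If $L\ge p$ there is nothing to prove, so assume $\nu\le L<p$. Fix any $B\subset V$ with $|B|=L$, and put $R=V\setminus B$. For a symmetric matrix $X$, let $X^\circ$ denote its entries outside $B\times B$. At most $L^2$ pairs lie inside $B$, and these may be ignored. List the other members of $E_0$, in order, as $e_1,\dots,e_N$.

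**Step 1. Estimation when the block is known.** Put $\xi_e^\circ=\mathrm E[\xi_e\mid A^\circ]$ and $S=A_{BB\cdot R}$. For a fixed vector $x$,

$$x^tMx=x_R^tA_{RR}^{-1}x_R+y^tS^{-1}y,\qquad y\equiv x_B-A_{BR}A_{RR}^{-1}x_R.$$

By (W1) and (W2), $\mathrm E[\nu S^{-1}\mid A^\circ]=K_{BB}$. Put $b=x_R^t\Sigma_{RR}^{-1}x_R$ and $u=K_{BB}^{1/2}(x_B-\Sigma_{BR}\Sigma_{RR}^{-1}x_R)$, so that $b+\|u\|^2=x^tKx$. The same two facts show that $\mathrm E[\nu x^tMx\mid A^\circ]-x^tKx$ is distributed as

$$b\Big(\frac{\nu+\|\zeta\|^2}{\chi^2_{\nu+L+2}}-1\Big)+2\Big(\frac b{\chi^2_{\nu+L+2}}\Big)^{1/2}u^t\zeta,$$

where $\zeta\sim\mathcal N_L(0,I)$ is independent of the chi-square variable.

Take $x$ to be the sum and the difference of two coordinate vectors, so that $x^tKx\le4$. Normal and chi-square tail bounds give $\Pr[|\xi^\circ_e|>s/4]\le Ce^{-cL/\nu}$. Since $\mathrm E(\xi_e^\circ)^2\le\mathrm E\xi_e^2\le C$, it follows for large $C_1$ that

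$$\mathrm E(|\xi_e^\circ|-s/4)_+\le Cp^{-3}.\tag{3.1}$$

**Step 2. The information in the block.** Let $F_e$ be the symmetric matrix with ones in the two positions of $e$ and zeros elsewhere. Let $Z=(Z_1,\dots,Z_N)$ consist of independent fair signs, independent of $A$, and set

$$X\equiv A+a\sum_{k}Z_kF_{e_k},\qquad a\equiv1/s.$$

We claim that the conditional mutual information satisfies

$$I(Z;X_{BB}\mid X^\circ)\le CL^2\log p.\tag{3.2}$$

The matrix $X-A$ has operator norm at most $ap$. Therefore

$$A\preceq X+apI\preceq(1+2ap\operatorname{tr}M)A.$$

Let $\tilde S=(X+apI)_{BB\cdot R}$. Schur complements are monotone, so $S\preceq\tilde S\preceq(1+2ap\operatorname{tr}M)S$. Put

$$S_0=K_{BB}^{1/2}SK_{BB}^{1/2}\sim\mathcal W_L(\nu+L+1,I),\qquad\tilde S_0=K_{BB}^{1/2}\tilde SK_{BB}^{1/2}.$$

Given $X^\circ$, the matrix $\tilde S$ is a translate of $X_{BB}$. Given $(X^\circ,Z)$, it is a translate of $S$, and $S$ is independent of $(X^\circ,Z)$. Writing $H$ for differential entropy, we obtain

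$$I(Z;X_{BB}\mid X^\circ)=H(\tilde S_0\mid X^\circ)-H(S_0)\le H(\tilde S_0)-H(S_0).$$

Every entry of $\tilde S_0$ is bounded in absolute value by $(1+2ap\operatorname{tr}M)\operatorname{tr}S_0$. By (W1) and the Cauchy–Schwarz inequality, this has mean at most $Cp^4$. A real variable $x$ has entropy at most $1+\log(2\mathrm E|x|)$, so $H(\tilde S_0)\le CL^2\log p$.

Also $H(S_0)\ge0$. To see this, use Bartlett's decomposition $S_0=TT^t$. The free entries of the triangular matrix $T$ are independent normal or chi variables, each with density below one. The Jacobian is $2^L\prod_iT_{ii}^{L-i+1}$, and $\mathrm E\log T_{ii}>0$. This proves (3.2), with no dependence on the eigenvalues of $K$.

Now write $Z_{>k}=(Z_{k+1},\dots,Z_N)$ and define

$$m_k\equiv\mathrm E[Z_k\mid X,Z_{>k}],\qquad m_k^\circ\equiv\mathrm E[Z_k\mid X^\circ,Z_{>k}].$$

Pinsker's inequality, the chain rule, and (3.2) give

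$$\tfrac12\sum_k\mathrm E(m_k-m_k^\circ)^2\le\sum_kI(Z_k;X_{BB}\mid X^\circ,Z_{>k})\le CL^2\log p.\tag{3.3}$$

In the last two steps, fix $k$, write $e=e_k$, and let $\Psi(m)=(|m|-\frac14)_+^2$, a convex function.

**Step 3. A large $g_e$ makes $m_k$ large.** Since $D_e$ contains $e_1,\dots,e_{k-1}$, the array $(A+aZ_kF_e)_{-D_e}$ is a function of $(X,Z_{>k})$. Let $m^-$ be the conditional mean of $Z_k$ given this array. By Jensen's inequality, $\mathrm E\Psi(m^-)\le\mathrm E\Psi(m_k)$.

The density (2.1) is log-concave, and marginals of log-concave densities are log-concave [12]. Let $\bar f$ be the density of $A_{-D_e}$, and display only its argument $x=A_e$. If $g_e>s$, then

$$\bar f(x-2a)\le\exp(-2ag_e)\bar f(x)\le\exp(-2)\bar f(x).$$

If also $Z_k=-1$, the likelihoods of $Z_k=-1$ and $Z_k=+1$ are $\bar f(x)$ and $\bar f(x-2a)$. Hence $|m^-|\ge\tanh1>\frac34$. The same holds if $g_e<-s$ and $Z_k=+1$. Since $Z_k$ is independent of $A$,

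$$\Pr[|g_e|>s]\le8\,\mathrm E\Psi(m_k).\tag{3.4}$$

**Step 4. The variable $m_k^\circ$ is almost never large.** Let $m^+$ be the conditional mean of $Z_k$ given $X^\circ$ and all the other signs. By Jensen's inequality, $\mathrm E\Psi(m_k^\circ)\le\mathrm E\Psi(m^+)$.

Let $f^\circ$ be the density of $A^\circ$. By Fubini's theorem it is absolutely continuous along almost every line in direction $e$, with $\partial_ef^\circ=\xi_e^\circ f^\circ$. If $f_\pm$ are its translates by $\pm a$ in this direction, then $m^+=(f_+-f_-)/(f_++f_-)$. Hence

$$\mathrm E\Psi(m^+)\le\mathrm E(|m^+|-\tanh\tfrac14)_+\le\sum_\pm\int\big(\exp(-\tfrac12)f_\pm-f_\mp\big)_+.$$

Differentiating $\exp\{-s(2a-t)/4\}f^\circ(x\pm t)$ in $t\in[0,2a]$ shows that

$$\exp(-\tfrac12)f^\circ(x)-f^\circ(x\pm2a)\le\int_0^{2a}\big(|\partial_ef^\circ|-\tfrac s4f^\circ\big)_+(x\pm t)\,dt.$$

Integrate over all the variables and apply (3.1). This gives

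$$\mathrm E\Psi(m_k^\circ)\le4a\,\mathrm E(|\xi_e^\circ|-s/4)_+\le Cp^{-2}.\tag{3.5}$$

Finally, $\Psi(m_k)\le2(m_k-m_k^\circ)^2+2\Psi(m_k^\circ)$. Summing (3.4) over $k$ and using (3.3) and (3.5) gives the bound $CL^2\log p$. This proves Proposition 3. ∎

## 4. EXAMPLES

**Example 4.1** (Complete independence). Let $K=I$ and order the pairs lexicographically. When $e=ij$ with $i<j$ is reached, the remaining neighbors of $i$ are $j,\dots,p$. The density of $A_{-D_e}$ depends on $A_{ij}$ only through the Wishart density of $A_{QQ}$, where $Q=\{i,j,\dots,p\}$. Therefore

$$g_e=(\nu+j-2)\,(A_{QQ}^{-1})_{ij}.$$

For large $\nu$ this is approximately normal with variance $1/(\nu+j)$. Each pair with $j\le\nu$ contributes a probability bounded away from zero to the sum in Proposition 3. Thus, for $\nu\le p$, the factor $\nu^2$ there cannot be reduced. In this example the gain comes from dropping variables from a regression. Proposition 3 shows that it also occurs in dense graphs, where no variable need ever be dropped.

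From now on we use three more standard facts [14].

**(F1)** For fixed $\epsilon>0$ and $\ell=\lceil17\epsilon^{-2}\log p\rceil$, there are unit vectors $v_1,\dots,v_p\in\mathbb R^\ell$ with $|v_i^tv_j|\le\epsilon/2$ for $i\ne j$. This follows by applying Hoeffding's inequality to random sign vectors.

**(F2)** If $S\sim\mathcal W_d(n',I)$ and $d=o(n')$, then $S/n'\to I$ in operator norm, in probability.

**(F3)** If $N\to\infty$ jointly normal standardized variables have all correlations at most $\delta\in[0,1)$, their maximum is at least $(\sqrt{1-\delta}-o_P(1))\sqrt{2\log N}$. This follows from Slepian's comparison with equicorrelated variables.

**Example 4.2** (No significance level succeeds). Let $\Lambda=(1-\eta)\Lambda^{\rm SIN}$, fix a small $\epsilon>0$, and put $\lambda=(1+2\epsilon)\Lambda$. With $v_i$ as in (F1), let $u_i=(\sqrt\epsilon,v_i)\in\mathbb R^d$, where $d=\ell+1$. Let $u_0$ be the first coordinate vector. For $1\le i\le\lfloor p/3\rfloor$ define vectors in $\mathbb R^{2d}$ by

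$$x_i=(u_i,0),\qquad y_i=(0,u_i),\qquad y_i'=(\lambda\epsilon^{-1/2}u_0,\,u_i).$$

Add at most two copies of $x_1$ to obtain $p$ vectors, and let $K_0$ be their Gram matrix. Then $x_i^ty_j=0$ and $x_i^ty_j'=\lambda$. All other inner products are at least $\epsilon/2$, and all squared lengths are $1+\epsilon+o(1)$. Thus, for large $p$ and small $t>0$, the concentration matrix $K=K_0+tI$ defines a member of $\mathcal M(\Lambda)$.

The matrix $M$ is distributed as $K^{1/2}A_0^{-1}K^{1/2}$ with $A_0\sim\mathcal W_p(n,I)$. By rotation invariance and (W2), as $t\to0$ it converges in law to the Gram matrix of our vectors in the inner product $S^{-1}$, where $S\sim\mathcal W_{2d}(n-p+2d,I)$. It suffices to prove a strict inequality between sample partial correlations in this limit.

By (W2), the off-diagonal block of $S^{-1}$ is $S_{11}^{-1/2}\Gamma S_{22\cdot1}^{-1}$. Here $\Gamma$ has independent standard normal entries and is independent of the other two factors. Condition on those factors, and let $\gamma_{ij}$ be $x_i^tS^{-1}y_j$ divided by its conditional standard deviation. By (F2), with probability tending to one the $\gamma_{ij}$ have conditional correlations at most $2\epsilon$. Choose $(i,j)$ to minimize $\gamma_{ij}$, and write the minimum as $-\gamma$. By (F3) and a union bound,

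$$(2\sqrt{1-2\epsilon}-o_P(1))\sqrt{\log p}\le\gamma\le(2+o_P(1))\sqrt{\log p}.$$

By (F2) again, the cosines in the inner product $S^{-1}$ satisfy

$$\cos(x_i,y_j)=-\frac\gamma{\sqrt\nu}+o_P(\Lambda),\qquad\cos(x_i,y_j')=\frac\lambda{1+\epsilon}-\frac\gamma{\sqrt\nu}+o_P(\Lambda).$$

For small $\epsilon$, with probability tending to one, $\Lambda\le\lambda/(1+\epsilon)\le(2-\eta)\gamma/\sqrt\nu$. The second cosine is then smaller in absolute value than the first. A present edge ranks below an absent one, so no threshold yields $G$. This completes the proof of Theorem 1(iii).

## 5. A LOWER BOUND FOR ALL PROCEDURES

We prove Theorem 1(ii) by a Bayesian argument, with $\mu=0$. Let $\theta$ be drawn from a prior on a finite set, and let $\Pi$ be the posterior distribution. For every estimator $\hat\theta$,

$$\Pr[\hat\theta=\theta]^2\le\mathrm E\sum_{\theta'}\Pi(\theta')^2=\mathrm E\,\Pi(\theta).\tag{5.1}$$

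It is therefore enough to show that $\max_{\theta'}\Pi(\theta')/\Pi(\theta)\to\infty$ in probability.

**Step 1. A family of graphs.** Let $\Lambda=(1-\eta)\Lambda^*$, fix a small $\epsilon>0$, take $v_i$ and $\ell$ from (F1), and put

$$\lambda=(1+2\epsilon)\Lambda,\qquad m=\Big\lfloor\Big(p\wedge\frac{\nu}{\log p}\Big)^{1-\epsilon}\Big\rfloor,\qquad k=\Big\lfloor\frac p{2m}\Big\rfloor,\qquad d=1+m\ell.$$

Then $m\to\infty$, $m\lambda^2\to0$, and $d=o(p\wedge\nu)$.

Write $\mathbb R^d=\mathbb Ru_0\oplus(\mathbb R^\ell)^m$, where $u_0$ is a unit vector. For $a\le m$ and $i\le k$, let $v_{ai}$ be the copy of $v_i$ in the $a$th block, and let $u_{ai}=\sqrt\epsilon\,u_0+v_{ai}$.

The parameter $\theta$ has independent components $\theta_{ab}$ for $1\le a,b\le m$. Each equals the symbol $*$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,k\}^2$. Define a matrix and a positive definite quadratic form on $\mathbb R^{2d}$ by

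$$\Delta_\theta=\lambda\Big(\epsilon^{-1}u_0u_0^t-\sum_{a,b:\ \theta_{ab}=(i,j)}v_{ai}v_{bj}^t\Big),\qquad Q_\theta(x,y)=\|x\|^2+\|y-\Delta_\theta^tx\|^2.\tag{5.2}$$

We also write $Q_\theta$ for the matrix of this form. Let $U_0$ be the $2d\times p$ matrix whose columns are the *left* vectors $(u_{ai},0)$, the *right* vectors $(0,u_{bj})$, and $p-2mk$ copies of $(u_0,u_0)$.

The $Q_\theta$-inner product of $(u_{ai'},0)$ and $(0,u_{bj'})$ is $-\lambda$ if $\theta_{ab}=*$. If $\theta_{ab}=(i,j)$, it is

$$-\lambda\{1-(v_i^tv_{i'})(v_j^tv_{j'})\}.$$

This vanishes when $(i',j')=\theta_{ab}$, and otherwise has absolute value at least $\lambda(1-\epsilon/2)$.

We have $\|\Delta_\theta^tu_{ai}\|^2\le\lambda^2(\epsilon^{-1}+m)\to0$ and $\|\Delta_\theta^tu_0\|\to0$. Hence the left and right vectors have squared $Q_\theta$-length $1+\epsilon+o(1)$, the other columns have squared length $2+o(1)$, and all remaining inner products are at least $\epsilon/2-o(1)$. For large $p$, every nonzero cosine between columns thus exceeds $\Lambda$ strictly in absolute value. The pattern of zeros determines $\theta$.

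**Step 2. Removing $p-2d$ observations.** We now make the columns slightly uncertain, with $p$ and $n$ held fixed. Let $U$ be uniform on a ball of radius $\delta$ about $U_0$, independently of $\theta$.

The zeros prescribed by $\theta$ in $U^tQU$ are linear equations in the symmetric matrix $Q$. At $U=U_0$ they are linearly independent, because each involves its own block $(a,b)$. Let $Q_\theta(U)$ be the orthogonal projection of $Q_\theta$ onto their solution space. It is continuous near $U_0$ and equals $Q_\theta$ at $U_0$.

Write $U=(U_1,U_2)$ with $U_1$ square, so that $U_1$ is invertible almost surely, and let

$$K=U^tQ_\theta(U)U+t\operatorname{diag}(0_{2d},I_{p-2d}).$$

For small $\delta$ and $t$ this defines a member of $\mathcal M(\Lambda)$ with the graph prescribed by $\theta$.

Partition the data matrix accordingly as $\mathbf Y=(\mathbf Y_1,\mathbf Y_2)$. Given $(\theta,U)$, the matrix $\mathbf Z=\sqrt t\,\mathbf Y_2$ has independent standard normal entries. The matrix $\mathbf R=\mathbf YU^t$ is independent of it, with independent $\mathcal N(0,Q_\theta(U)^{-1})$ rows. These laws do not depend on $t$.

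Reveal $U_1$ to the statistician. Since $\mathbf Y_1U_1^t=\mathbf R-t^{-1/2}\mathbf ZU_2^t$, the data are then equivalent to

$$U_1,\qquad\mathbf Z,\qquad O\mathbf R,\qquad U_2^t-\sqrt t\,(\mathbf Z^t\mathbf Z)^{-1}\mathbf Z^t\mathbf R.\tag{5.3}$$

Here the $n'\equiv n+1-p+2d$ rows of $O=O(\mathbf Z)$ are an orthonormal basis of the orthogonal complement of the columns of $\mathbf Z$.

Given $(\theta,U_1,\mathbf Z,\mathbf R)$, the matrix $U_2$ has a Lebesgue density. Translation is continuous in $L^1$. Hence, as $t\to0$, the joint law of $\theta$ and (5.3) converges in total variation to the law in which the last entry is $U_2^t$.

Next let $\delta\to0$. The law of $O\mathbf R$ given $(\theta,U,\mathbf Z)$ converges in total variation, uniformly, to that of $n'$ independent $\mathcal N(0,Q_\theta^{-1})$ vectors. Moreover $(U,\mathbf Z)$ is independent of $\theta$. Therefore $\inf_{\mathcal M(\Lambda)}\Pr[\hat G=G]$ is at most the Bayes probability of recovering $\theta$ from these $n'\sim\nu$ vectors alone.

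**Step 3. The reduced problem.** By (5.2), this problem is the regression $\mathbf y=\mathbf x\Delta_\theta+\mathbf e$, where $\mathbf x$ and $\mathbf e$ are independent $n'\times d$ standard normal matrices. Changing a component $\theta_{ab}=(i,j)$ to $*$ multiplies the posterior probability by

$$k^2\exp\big\{\lambda(\mathbf xv_{ai})^t(\mathbf ev_{bj})-\tfrac12\lambda^2\|\mathbf xv_{ai}\|^2\big\}.\tag{5.4}$$

With probability tending to one, at least $m^2/3$ components can be changed in this way.

Given $\theta$ and $\mathbf x$, the variables $(\mathbf xv_{ai})^t(\mathbf ev_{bj})/\sqrt{n'}$ belonging to these components are centered and jointly normal. By (F2), their variances are $1+o_P(1)$ and their correlations are $o_P(1)$, uniformly. By (F3), their maximum is at least $(2-o_P(1))\sqrt{\log m}$. With $\kappa=\lambda\sqrt{n'}$, the logarithm of the largest ratio (5.4) is therefore at least

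$$2\log\frac pm+2\kappa\sqrt{\log m}-\frac{\kappa^2}2-o_P(\log p)=2\log p-\tfrac12\big(\kappa-2\sqrt{\log m}\big)^2-o_P(\log p).\tag{5.5}$$

Now

$$\kappa-2\sqrt{\log m}=2(1-\eta)\sqrt{\log p}-2\eta\sqrt{\log(p\wedge\nu)}+(O(\epsilon)+o(1))\sqrt{\log p}.$$

For small $\epsilon$ and large $p$, this has absolute value at most $(2-\eta)\sqrt{\log p}$. Thus (5.5) tends to infinity, and (5.1) proves Theorem 1(ii). ∎

## 6. MODEL SELECTION FOR COVARIANCE GRAPHS

The *covariance graph* $G^{bi}$ joins $i$ and $j$ when the ordinary correlation $\rho_{ij}$ is nonzero. Let $\mathcal M^{bi}(\Lambda)$ be the set of nonsingular $\Sigma$ whose nonzero correlations are all at least $\Lambda$ in absolute value.

The SIN method treats this problem like the previous one, apart from the degrees of freedom [5, §6]. Thresholding is known to recover the graph above $4\sqrt{\log p/n}$; compare Cai and Liu [4]. The optimal threshold is not obtained from (1.4) by substituting $n$ for $\nu$. It is

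$$\Lambda^{bi}\equiv\frac{2\sqrt{\log p}+\sqrt{2\log\{p\,(p\wedge n)\}}}{\sqrt n}.\tag{6.1}$$

**Theorem 4.** *Let $p\to\infty$ and $n/\log p\to\infty$, and fix $\eta\in(0,1/2)$. If $\Lambda\ge(1+\eta)\Lambda^{bi}$, some procedure recovers $G^{bi}$ with probability tending to one, uniformly over $\mathcal M^{bi}(\Lambda)$. If $\Lambda\le(1-\eta)\Lambda^{bi}$, the worst-case probability of recovery tends to zero for every procedure.*

*Proof of the upper bound.* Take $\Lambda=(1+\eta)\Lambda^{bi}$, and let $\mathcal G$ be the set of graphs that occur in $\mathcal M^{bi}(\Lambda)$. We count these graphs by random projection, as in Alon and Klartag [1].

A correlation matrix is the Gram matrix of $p$ unit vectors. By the Johnson–Lindenstrauss lemma [14], it is reproduced entrywise to within $\Lambda/8$ by vectors of length at most 2 in dimension $d\le C\Lambda^{-2}\log p\le Cn$. Round these vectors to a $(\Lambda/20)$-net of that ball with at most $(C/\Lambda)^d$ points. The inner products remain accurate to less than $\Lambda/2$, so the rounded vectors determine the graph. Together with the trivial bound $|\mathcal G|\le2^{p^2}$, this gives

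$$T\equiv\log_2|\mathcal G|\le Cp\,(p\wedge n)\log p.$$

We combine the tests with the halving algorithm of online learning [8]. Put

$$\tau_1=2(1+\eta)\sqrt{\log p/n},\qquad\tau_0=\Lambda-\tau_1=(1+\eta)\sqrt{2\log\{p(p\wedge n)\}/n}.$$

Visit the pairs in a fixed order. At the pair $e$, take a majority vote among the members of $\mathcal G$ that agree with all earlier decisions, counting a tie as "absent". If the vote is "absent", include $e$ when its sample correlation satisfies $|r_e|>\tau_1$. Otherwise include $e$ when $|r_e|>\tau_0$.

Until the first error, the votes are determined by $G^{bi}$. Each wrong vote at least halves the set of candidate graphs, so at most $T$ votes are wrong.

Scale the variances to one. Then $\max_i|W_{ii}-1|=o_P(1)$, and Bernstein's inequality [2] gives

$$\Pr[|W_e-\rho_e|\ge t]\le2\exp\Big\{-\frac{nt^2}{2(1+\rho_e^2)+Ct}\Big\}.$$

An error after a correct vote requires a deviation of at least $(1-o(1))\tau_1$. An error after a wrong vote requires one of at least $(1-o(1))\tau_0$. For present edges the bound is again largest at $|\rho_e|=\Lambda$. The total error probability is thus at most

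$$p^2e^{-(1-o(1))n\tau_1^2/2}+2Te^{-(1-o(1))n\tau_0^2/2}+o(1)\to0.$$

*Proof of the lower bound.* Take $\Lambda=(1-\eta)\Lambda^{bi}$, $\lambda=\Lambda/(1-\Lambda)$, and $\mu=0$. We write $n$ for the number of observations, which does not affect the asymptotics. Split $V$ into halves $V_1,V_2$, whose sizes differ by at most one.

Let $\Theta$ be the adjacency matrix of a random bipartite graph between the halves, with edge probability $\pi=(p\wedge n)p^{-1-\epsilon}$ for a small fixed $\epsilon>0$. With $J$ the matrix of ones, put

$$\Sigma=I+\lambda(J-\Theta).$$

The off-diagonal correlations are $0$ where $\Theta_{ij}=1$ and $\Lambda$ elsewhere.

We claim that $\lambda\|\Theta-\mathrm E\Theta\|=o_P(1)$. If $n\ge p^{\epsilon/2}$, this follows from the matrix Bernstein bound $\|\Theta-\mathrm E\Theta\|=O_P(\sqrt{p\pi\log p}+\log p)$ [14]. Otherwise $p\pi\le p^{-\epsilon/2}$, and a union bound shows that all degrees are at most $\lceil4/\epsilon\rceil$ with probability tending to one. The claim then follows from $\lambda\to0$.

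The matrix $J-\mathrm E\Theta$ is positive semidefinite, and its range lies in the span of the indicators of $V_1$ and $V_2$. Hence $\mathrm E\Sigma\succeq I$, and $(\mathrm E\Sigma)^{-1}=I+O(1/p)$ entrywise. It follows that $\Sigma\succeq(1-o_P(1))I$ and that $K=I+o_P(1)$, uniformly in the entries. Our prior is the law of $\Theta$ conditioned on $\Sigma\succ0$, an event whose probability tends to one.

Put $w=KY\sim\mathcal N(0,K)$, and let $\tilde K$ be the sample second moment matrix of the $w$'s. Bernstein's inequality gives $\tilde K=K+o_P(1)$, uniformly in the entries.

Changing $\Theta_e$ from 1 to 0 adds $\lambda F_e$ to $\Sigma$. With probability tending to one, every such change preserves positive definiteness. Let $P,\tilde P,F$ be the $2\times2$ blocks of $K,\tilde K,F_e$ at $e=ij$. By Woodbury's identity, the log likelihood ratio of the change is

$$\frac n2\Big\{\operatorname{tr}\big[(\lambda^{-1}F+P)^{-1}\tilde P\big]-\log\det(I+\lambda FP)\Big\}=n\lambda(\tilde K_{ij}-K_{ij})-\big(\tfrac12+o_P(1)\big)n\lambda^2,$$

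uniformly in $e$.

For $j\in V_2$, write $w_j=\mathrm E[w_j\mid w_{V_1}]+w_j'$. The vector $w'$ has covariance $\Sigma_{22}^{-1}=(I+\lambda J)^{-1}$, which is $I+O(1/p)$ entrywise. The first summand therefore has variance $o_P(1)$. By Bernstein's inequality, uniformly in $i\in V_1$ and $j\in V_2$,

$$\sqrt n(\tilde K_{ij}-K_{ij})=n^{-1/2}\sum w_iw_j'+o_P(\sqrt{\log p}),$$

where the sum runs over the observations.

Given $\Theta$ and the observations of $w_{V_1}$, these normalized sums are centered and jointly normal, with covariances $\tilde K_{ii'}(\Sigma_{22}^{-1})_{jj'}$. There are $(\frac14+o_P(1))p^2\pi$ pairs with $\Theta_e=1$. By (F3), the maximum over these pairs is at least $(1-o_P(1))\gamma$, where $\gamma=\sqrt{2\log(p^2\pi)}$. With $\kappa=\lambda\sqrt n$, the largest log posterior ratio is at least

$$\log\frac{1-\pi}{\pi}+\kappa\gamma-\frac{\kappa^2}2-o_P(\log p)=2\log p-\tfrac12(\kappa-\gamma)^2-o_P(\log p).$$

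For small $\epsilon$ and large $p$ we have $|\kappa-\gamma|\le(2-\eta)\sqrt{\log p}$. The ratio therefore tends to infinity, and (5.1) completes the proof. ∎

## 7. CONCLUDING REMARKS

Each threshold found here has the form $\sqrt{2\log p^2}+\sqrt{2\log N_{\rm eff}}$ standard errors. Up to a factor $p^{o(1)}$, the effective number of tests $N_{\rm eff}$ is as follows.

| Problem and method | Standard error | $N_{\rm eff}$ |
|---|---|---|
| Concentration graph, SIN | $\nu^{-1/2}$ | $p^2$ |
| Concentration graph, optimal | $\nu^{-1/2}$ | $(p\wedge\nu)^2$ |
| Covariance graph, optimal | $n^{-1/2}$ | $p\,(p\wedge n)$ |

Thus SIN attains the minimax threshold for concentration graphs when $\nu\ge p^{1-o(1)}$. When $\nu=p^{o(1)}$, still with $\nu/\log p\to\infty$, it needs edges asymptotically twice as strong as necessary. The gain is in edge strength for given $n$ and $p$, or equivalently in $n-p$. As a fraction of the total sample size, the saving tends to zero.

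Three limitations should be noted. First, (2.6) holds for every $\Sigma$ but concerns only the first error. If an edge weaker than $\Lambda$ is deleted, later estimates may be biased, so the procedure does not come with SIN's protection against incorrect inclusion for arbitrary $\Sigma$. Second, we make no claim about computing time, either for the integrals (2.2) on nondecomposable graphs or for the vote in Section 6. Third, the case $\nu=O(\log p)$ is not covered.

## REFERENCES

1. N. Alon and B. Klartag, *Optimal compression of approximate inner products and dimension reduction*, Proc. 58th IEEE Symposium on Foundations of Computer Science, 2017.
2. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
3. C. Butucea, M. Ndaoud, N.A. Stepanova, and A.B. Tsybakov, *Variable selection with Hamming loss*, Ann. Statist. **46** (2018), 1837–1875.
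4. T. Cai and W. Liu, *Adaptive thresholding for sparse covariance matrix estimation*, J. Amer. Statist. Assoc. **106** (2011), 672–684.
5. M. Drton and M.D. Perlman, *A SINful approach to model selection for Gaussian concentration graphs*, manuscript, 2003. See also Biometrika **91** (2004), 591–602.
6. ———, *Multiple testing and error control in Gaussian graphical model selection*, Statist. Sci. **22** (2007), 430–449.
7. V.A. Kalyagin, A.P. Koldanov, P.A. Koldanov, and P.M. Pardalos, *Optimal statistical decision for Gaussian graphical model selection*, arXiv:1701.02071, 2017.
8. N. Littlestone, *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm*, Machine Learning **2** (1988), 285–318.
9. S. Misra, M. Vuffray, and A.Y. Lokhov, *Information theoretic optimal learning of Gaussian graphical models*, Proc. Conference on Learning Theory, 2020; arXiv:1703.04886.
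10. A. Montanari, *Estimating random variables from random sparse observations*, European Trans. Telecommun. **19** (2008), 385–403.
11. R.J. Muirhead, *Aspects of Multivariate Statistical Theory*, John Wiley & Sons, 1982.
12. A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) **34** (1973), 335–343.
13. P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, Proc. 23rd ACM–SIAM Symposium on Discrete Algorithms, 2012.
14. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
15. W. Wang, M.J. Wainwright, and K. Ramchandran, *Information-theoretic bounds on model selection for Gaussian Markov random fields*, Proc. IEEE International Symposium on Information Theory, 2010.
16. L. Wasserman, M. Kolar, and A. Rinaldo, *Berry–Esseen bounds for estimating undirected graphs*, Electron. J. Stat. **8** (2014), 1188–1224.
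17. A. Wiesel, Y.C. Eldar, and A.O. Hero III, *Covariance estimation in decomposable Gaussian graphical models*, IEEE Trans. Signal Process. **58** (2010), 1482–1492.
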